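# How Linear Is the Linear Partial Gromov–Wasserstein Embedding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear optimal transport and linear Gromov–Wasserstein (LGW) embeddings take values in Hilbert spaces. The linear partial Gromov–Wasserstein (LPGW) embedding of Bai et al. does not, since two of its values are compared by a non-convex minimization. We ask how far this comparison is from a squared Hilbert distance. For every reference and every penalty, we show that LPGW is within a factor $5$ of an explicit squared Hilbert distance, although evaluating it exactly from the embeddings is NP-hard. Partial Gromov–Wasserstein (PGW) itself behaves differently. There are families of $n$-point clouds on which LGW is exact, but on which every Hilbert embedding of PGW errs by a factor of order $\sqrt n$. Even planar clouds force a factor of order $\log n/\log\log n$. Finally, for aligned clouds in $\mathbb R^d$, we construct an embedding that achieves the factor $O(\sqrt d\,\log(2n/d))$. This is optimal for $d=n$, and optimal up to a factor $\log\log n$ in each fixed dimension $d\ge2$.

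## 1 Introduction

**Linearized transport.** Comparing $K$ objects by optimal transport (OT) requires a number of transport problems that is quadratic in $K$. Linear OT [1] aligns each object once with a common reference and compares the results in an $L^2$ space. Beier, Beinert and Steidl [2] did the same for the Gromov–Wasserstein (GW) distance [3, 4]. Both methods produce Euclidean features, and hence positive semidefinite kernels.

**Partial GW and its linearization.** Partial versions of GW may discard mass, which makes them robust to outliers [5, 6, 7, 8]. Bai, Kothapalli, Du, Diaz Martin and Kolouri [9] linearized the penalized version of [6], following earlier work on partial OT [10]. Their discrepancy still contains a minimization over the mass to be kept. They replace it by a closed formula, which they show to be exact for large penalties, and they give no error bound for other penalties. They also point out that their kernel matrices need not be positive semidefinite. This suggests a question that, to our knowledge, has not been studied: *is the geometry of LPGW Euclidean, and can PGW be made Euclidean once the correspondences are known?*

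**Deletion distances and non-embeddability.** For aligned clouds, PGW is a soft version of the vertex cover number of the graph of changed distances. The closest earlier results concern graph streams. The size of a maximum matching can be estimated within $O(\sqrt n)$ in polylogarithmic space, and Assadi, Khanna and Li [11] proved that a factor $\alpha$ needs $\Omega(n/\alpha^2)$ bits in dynamic streams. Our exponent for $d=n$ agrees with this threshold. Our problem also involves real weights, the dimension $d$, and the optimality of the plans. The lower bounds use the Fourier method of Khot and Naor [12], and the upper bound uses a reweighting lemma of Cohen et al. [13]. For the hardness of GW itself, see [14]. Our hardness result concerns the step that remains after all plans have been computed.

**Contributions.** All factors refer to squared distances.

- We prove that LPGW, its closed formula, and an explicit squared Hilbert distance agree within a factor $5$, with no condition on the penalty. We also prove that exact evaluation is NP-hard.
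- We construct point clouds in $\mathbb R^d$ on which GW is exactly Euclidean, while PGW has Hilbert distortion $\Omega(\sqrt d+\log n/\log\log n)$. This also bounds the accuracy of LPGW for every reference.
- We give a Hilbert embedding of aligned clouds with distortion $O(\sqrt d\,\log(2n/d))$, uniformly in the penalty. The underlying bound for low-rank differences is optimal among translation-invariant embeddings.

## 2 Background

### 2.1 The Gromov–Wasserstein and Partial Gromov–Wasserstein Problems

A **gm-space** $\mathbb X=(X,g_X,\mu)$ is a compact metric space with a continuous symmetric gauge $g_X:X^2\to\mathbb R$ and a finite measure $\mu$ of total mass $|\mu|$. Given $\mathbb Y=(Y,g_Y,\nu)$, let $\Gamma_\le(\mu,\nu)$ be the set of nonnegative measures on $X\times Y$ whose marginals are at most $\mu$ and $\nu$. For $\lambda>0$, the value $PGW_\lambda(\mathbb X,\mathbb Y)$ is the minimum over this set of
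$$C_\lambda(\gamma)=\langle|g_X-g_Y|^2,\gamma^{\otimes2}\rangle+\lambda\big(|\mu|^2+|\nu|^2-2|\gamma|^2\big).$$
For probability measures, $GW$ is the minimum of the first term over couplings. We take no square roots.

A plan is **stationary** if the derivative of $C_\lambda$ toward every other plan is nonnegative. This is the condition that Frank–Wolfe solvers aim for.

A **cloud** is a tuple $y_1,\dots,y_n\in\mathbb R^d$. We regard it as the set $[n]$ with the uniform probability measure $\mu_n$ and the gauge $\|y_i-y_j\|^2$.

### 2.2 The LPGW Embedding and Discrepancy

Fix a reference $\mathbb X$. A plan $\gamma$ from $\mathbb X$ to $\mathbb Y$ determines its first marginal $a$, the number $|\gamma_c|=|\nu|^2-|\gamma|^2$, and the function
$$k(x,x')=g_X(x,x')-\iint g_Y(y,y')\,d\gamma(y|x)\,d\gamma(y'|x').\tag{1}$$
When $\gamma$ is optimal and induced by a map, $(a,k,|\gamma_c|)$ is the **LPGW embedding** of [9]. For inner product gauges and arbitrary optimal plans, it is the barycentric version in [9]. In the remaining cases we take the averaged gauge (1) as the definition, as in [15].

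For any two pairs $E^i=(a^i,k^i)$ with $a^i\le\mu$, put
$$D_\lambda(E^1,E^2)=\inf_{\mu'\le a^1\wedge a^2}\ \|k^1-k^2\|^2_{L^2(\mu'^{\otimes2})}+\lambda\big(|a^1|^2+|a^2|^2-2|\mu'|^2\big).\tag{2}$$
This is PGW restricted to plans that respect the alignment. The **LPGW discrepancy** conditioned on $\gamma^1,\gamma^2$ is
$$LPGW_\lambda(\mathbb Y^1,\mathbb Y^2)=D_\lambda(E^1,E^2)+\lambda(|\gamma^1_c|+|\gamma^2_c|).$$
We write $\overline{LPGW}_\lambda$ for the **closed formula** obtained by choosing $\mu'=a^1\wedge a^2$ in (2).

### 2.3 Hilbert Distortion

Let $D$ be a discrepancy on a family $\mathcal F$. Its **Hilbert distortion** $\mathsf c(D;\mathcal F)$ is the infimum of $\beta/\alpha$ over maps $f$ into a Hilbert space such that
$$\alpha D(E,E')\le\|f(E)-f(E')\|^2\le\beta D(E,E')\qquad\text{for all distinct }E,E'\in\mathcal F.$$
This is the square of the usual Euclidean distortion of $\sqrt D$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

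## 3 Hilbert Geometry of LPGW and PGW

We begin with the image of the embedding. For $a\le\mu$, let
$$\hat a=\{(x,s)\in X\times[0,1]:s<\tfrac{da}{d\mu}(x)\},$$
and let $\hat\mu=\mu\otimes\mathrm{Leb}$. Given targets $\mathbb Y^1,\dots,\mathbb Y^K$ and plans $\gamma^1,\dots,\gamma^K$, define
$$\Phi^i=\Big(k^i\,\mathbf 1_{\hat a^i\times\hat a^i},\ \sqrt\lambda\,\mathbf 1_{\hat a^i\times\hat a^i},\ \sqrt{\lambda|\gamma^i_c|}\,e_i\Big)\in L^2(\hat\mu^{\otimes2})\oplus L^2(\hat\mu^{\otimes2})\oplus\mathbb R^K.$$

**Theorem 3.1.** *Let the reference and $\lambda>0$ be arbitrary.*

1. *If the plans are optimal, then for $i\ne j$,*
$$LPGW_\lambda(\mathbb Y^i,\mathbb Y^j)\le\overline{LPGW}_\lambda(\mathbb Y^i,\mathbb Y^j)\le\|\Phi^i-\Phi^j\|^2\le5\,LPGW_\lambda(\mathbb Y^i,\mathbb Y^j).$$
2. *If the plans are only stationary, the same holds with $19/3$ in place of $5$.*
3. *There are examples with optimal Monge plans in which $\overline{LPGW}_\lambda/LPGW_\lambda$ is arbitrarily close to $4$.*
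4. *Computing $LPGW_\lambda$ from $\lambda$ and two embeddings is NP-hard, even when both come from optimal Monge plans.*

The proof is in Appendix B. Its key point is that an optimal plan has already discarded every part whose cost exceeds the penalty.

Next, we ask whether any Hilbert embedding can follow PGW. To separate the effect of partiality from the difficulty of finding correspondences, call a family of clouds **flat** if the identity of $[n]$ induces the unique optimal GW plan between any two members. On a flat family, GW is a squared Euclidean distance. It also coincides with LGW when any member is used as the reference. We evaluate $D_\lambda$ on clouds through the pairs $(\mu_n,g_X-g_Y)$, and the value does not depend on $g_X$.

**Theorem 3.2.** *Let $n\ge16$, $2\le d\le n$ and $\lambda>0$, and put $\Theta_{n,d}=\sqrt d+\log n/\log\log n$. There is a finite flat family $\mathcal F$ of $n$-point clouds in $\mathbb R^d$ with the following properties.*

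1. *We have $\frac34D_\lambda\le PGW_\lambda\le D_\lambda$ on $\mathcal F$, and $\mathsf c(PGW_\lambda;\mathcal F)\gtrsim\Theta_{n,d}$.*
2. *Take any reference, of any size and mass, and any stationary plans to the members of $\mathcal F$. If $\alpha\,PGW_\lambda\le LPGW_\lambda\le\beta\,PGW_\lambda$ on distinct members, with $\alpha>0$, then $\beta/\alpha\gtrsim\Theta_{n,d}$.*

The proof is in Appendix C.

**Remark.** The obstruction needs both partiality and a pairwise cost. For partial OT, the aligned cost of a point is $\min(\|y-y'\|^2,2\lambda)$ [10]. This is within a factor $e/(e-1)$ of $2\lambda(1-e^{-\|y-y'\|^2/2\lambda})$, which is a squared Hilbert distance by Schoenberg's theorem [16].

Finally, we embed $D_\lambda$ without assuming optimality. This covers alignments that are known in advance, or computed by balanced GW or with a different penalty. Let $\mathcal E_n$ be the set of pairs $(\mu_n|_A,k)$, where $A\subset[n]$, $|A|\ge n/2$, and $k$ is symmetric and zero outside $A\times A$.

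For an integer $t\ge1$, draw $i_1,\dots,i_t,j_1,\dots,j_t$ independently from $\mu_n$. Let $\Omega$ be the event that no draw lies in $A^1\triangle A^2$, and set
$$\kappa_t(E^1,E^2)=\mathbb E\Big[\mathbf 1_\Omega\exp\Big(-\frac1{2\lambda t}\sum_{p,q=1}^t(k^1-k^2)(i_p,j_q)^2\Big)\Big].$$
For $1\le r\le n$, let $\mathcal T$ be the set of powers of two in $[\sqrt r,\,2n/\sqrt r)$, and define
$$H_r=2\lambda\sum_{t\in\mathcal T}\frac{1-\kappa_t}{t}.$$
When $A^1=A^2=[n]$, the value (2) depends only on $\Delta=k^1-k^2$, and we denote it by $D_\lambda(\Delta)$.

**Theorem 3.3.** *Let $2\le r\le n$ and $\lambda>0$.*

1. *$H_r$ is a squared Hilbert distance on $\mathcal E_n$. If $k^1-k^2$ has rank at most $r$ on $(A^1\cap A^2)^2$, then*
$$\frac{D_\lambda(E^1,E^2)}{26\sqrt r}\le H_r(E^1,E^2)\le8\Big(2+\log_2\frac nr\Big)D_\lambda(E^1,E^2).$$
2. *Suppose $\psi(k^1-k^2)$ is a squared Hilbert distance on the symmetric $n\times n$ matrices. If $\alpha D_\lambda\le\psi\le\beta D_\lambda$ on matrices of rank at most $r$, with $\alpha>0$, then $\beta/\alpha\gtrsim\sqrt r\,(2+\log_2(n/r))$.*

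The proof is in Appendix D.

For a fixed $g_X$, let $\mathcal E_{n,d}\subset\mathcal E_n$ consist of the pairs with $k(i,j)=g_X(i,j)-\|y_i-y_j\|^2$ on $A\times A$, where $y_i\in\mathbb R^d$. A squared distance matrix in $\mathbb R^d$ has rank at most $d+2$. Taking $r=\min(n,2d+4)$ and combining the last two theorems gives the following.

**Corollary 3.4.** *For $n\ge16$, $2\le d\le n$ and every $\lambda>0$,*
$$\sqrt d+\frac{\log n}{\log\log n}\ \lesssim\ \mathsf c(D_\lambda;\mathcal E_{n,d})\ \lesssim\ \sqrt d\,\log\frac{2n}d.$$
*Moreover, $\mathsf c(D_\lambda;\mathcal E_n)$ has order exactly $\sqrt n$.*

### 3.1 Implementation in the Discrete Setting

For an $n$-point reference, $a^i$ is a vector and $k^i$ is a matrix. With $q=a^i\wedge a^j$, the Gram matrix of the features is
$$\langle\Phi^i,\Phi^j\rangle=q^\top(k^i\odot k^j)\,q+\lambda|q|^2+\lambda|\gamma_c^i|\,\delta_{ij},$$
where $\odot$ is the entrywise product. Each entry costs $O(n^2)$ operations, as does the closed formula. The kernel $\exp(-\sigma\|\Phi^i-\Phi^j\|^2)$ is positive semidefinite for all $\sigma>0$.

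The features also keep the recovery property of [9]. For an optimal Monge plan, the squared distance from $\Phi^i$ to $(0,\sqrt\lambda,0)$, the feature vector of the reference, equals $PGW_\lambda(\mathbb X,\mathbb Y^i)$.

## 4 Summary

The image of the LPGW embedding is Euclidean up to an absolute constant, because the plans that define it are optimal. The space in which it takes values is not. Its distortion has order $\sqrt n$ in general and is unbounded already for planar clouds. A sum of random submatrix kernels attains the optimal order for general gauges.

Three points remain open. The worst ratio between the closed formula and LPGW is only located in $[4,5]$. The bounds of Corollary 3.4 differ by $\log\log n$ in fixed dimension, and by at most $\log n$ in general. Our upper bound for arbitrary alignments assumes equal masses and $|A|\ge n/2$.

## A Notation Setup and Related Lemmas

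Dividing all gauges by $\sqrt{2\lambda}$, we assume in the appendices that $2\lambda=1$, and we drop the subscript $\lambda$. With $\bar\phi=\frac1n\sum_i\phi_i$, we have
$$D(\Delta)=\min_{\phi\in[0,1]^n}\ \frac1{n^2}\sum_{i,j}\phi_i\phi_j\Delta_{ij}^2+1-\bar\phi^{\,2}\ \le1.\tag{3}$$
If $\Delta$ has zero diagonal, the objective is concave in each coordinate. The minimum is then attained at the indicator of a set.

**Lemma A.1.** *Let $\Delta$ be symmetric with zero diagonal, and let $G$ be a graph on $[n]$ with vertex cover number $\tau\ge1$. If $\Delta_{ij}^2\ge n$ on the edges of $G$ and $\Delta_{ij}^2\le1/n$ elsewhere, then $\tau/n\le D(\Delta)\le3\tau/n$.*

*Proof.* Keeping the complement of a minimum cover costs at most $1/n+2\tau/n$. Conversely, if $S$ spans $e(S)$ edges, then $\phi=\mathbf 1_S$ costs at least $(2e(S)+|S^c|)/n$. Since $e(S)+|S^c|\ge\tau$, the lower bound follows. ∎

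**Lemma A.2.** *Let $n\ge8$ and $R>0$. Let $g_0$ be symmetric with zero diagonal, taking distinct positive values on distinct two-element subsets of $[n]$. For symmetric $h$ with entries in $[-R,R]$, put $\mathbb Y_h=([n],\Lambda g_0+h,\mu_n)$. If $\Lambda$ is large enough in terms of $g_0$ and $R$, then for any two such spaces $\mathbb Y_h,\mathbb Y_{h'}$:*

1. *A plan of mass at least $1/2$ costs at least as much as its diagonal part.*
2. *$\frac34D(h-h')\le PGW(\mathbb Y_h,\mathbb Y_{h'})\le D(h-h')$.*
3. *The identity induces the unique optimal GW plan.*

*Proof.* Let $\delta$ be the least gap between distinct values of $g_0$. Take $\Lambda>2R/\delta$ so large that $W=(\Lambda\delta-2R)^2/4>2+8R^2$. Let $\gamma$ have mass at least $1/2$ and off-diagonal mass $\theta$.

For $i\ne j$, the equality $g_0(i,i')=g_0(j,j')$ holds only for $(i',j')\in\{(i,j),(j,i)\}$. These two entries carry mass at most $2/n\le1/4$, so the other entries carry mass at least $1/4$. Deleting the off-diagonal part of $\gamma$ therefore lowers the quadratic term by at least $W\theta$. It raises the penalty $1-|\gamma|^2$ by at most $2\theta$. This proves (1).

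The best diagonal plan costs $D(h-h')\le1$, and plans of mass below $1/2$ cost more than $3/4$. This proves (2).

If $\gamma$ is a coupling, completing its diagonal part to the identity plan raises the quadratic term by at most $(2R)^2\cdot2\theta$. This is less than $W\theta$ when $\theta>0$, which proves (3). ∎

## B Proof of Theorem 3.1

### B.1 Parts (1) and (2)

**Lemma B.1.** *Let $(a,k)$ come from a plan $\gamma$, and let $\mu'\le a$. Then*
$$\langle k^2,a^{\otimes2}-\mu'^{\otimes2}\rangle\le\eta\,(|a|^2-|\mu'|^2),$$
*with $\eta=1$ if $\gamma$ is optimal and $\eta=4/3$ if $\gamma$ is stationary.*

*Proof.* We may assume $a\ne0$. Put $L=|g_X-g_Y|^2$ and $\gamma'=\frac{d\mu'}{da}(x)\,\gamma$. This plan is admissible and has the same conditional laws as $\gamma$. By (1) and Jensen's inequality, the left side is at most
$$Q=\langle L,\gamma^{\otimes2}-\gamma'^{\otimes2}\rangle.$$
If $\gamma$ is optimal, the inequality $C(\gamma)\le C(\gamma')$ reads $Q\le|a|^2-|\mu'|^2$.

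Suppose $\gamma$ is stationary, and let $s=|\mu'|/|a|$. Differentiating toward $\gamma'$ and toward $0$ gives, respectively,
$$Q\le2\langle L,\gamma\otimes(\gamma-\gamma')\rangle\le2(1-s)|a|^2,\qquad Q\le\langle L,\gamma^{\otimes2}\rangle\le|a|^2.$$
It remains to note that $\min(1,2(1-s))\le\frac43(1-s^2)$ on $[0,1]$. ∎

Take $(i,j)=(1,2)$. The first inequality of the theorem holds by definition.

Put $b=a^1\wedge a^2$, so that $\hat b=\hat a^1\cap\hat a^2$. The second and third components of $\Phi^1-\Phi^2$ have squared norms
$$\tfrac12(|a^1|^2+|a^2|^2-2|b|^2)\qquad\text{and}\qquad\tfrac12(|\gamma_c^1|+|\gamma_c^2|).$$
The first component, restricted to $\hat b\times\hat b$, has squared norm $\|k^1-k^2\|^2_{L^2(b^{\otimes2})}$. This gives the second inequality.

For the third, fix $\mu'\le b$ and put $P=\frac12(|a^1|^2+|a^2|^2-2|\mu'|^2)$. Apply $(u-v)^2\le2u^2+2v^2$ outside $\widehat{\mu'}\times\widehat{\mu'}$. By Lemma B.1, the squared norm of the first component is at most
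$$\|k^1-k^2\|^2_{L^2(\mu'^{\otimes2})}+2\sum_{i=1}^2\big\langle(k^i)^2,(a^i)^{\otimes2}-\mu'^{\otimes2}\big\rangle\le\|k^1-k^2\|^2_{L^2(\mu'^{\otimes2})}+4\eta P.$$
The second component contributes at most $P$. Taking the infimum over $\mu'$ gives $\|\Phi^1-\Phi^2\|^2\le(1+4\eta)\,LPGW$. ∎

### B.2 Part (3)

Take one-point spaces of unit mass, with $g_X=1$ and target gauges $1\pm\theta$, where $1/2<\theta<1$. For each target, $C(\gamma)=1-(1-\theta^2)|\gamma|^2$, so the full plan is optimal. Then $\overline{LPGW}=4\theta^2$ and $LPGW=1$. Let $\theta\to1$. ∎

### B.3 Part (4)

Let $M$ be the adjacency matrix of a cubic graph $G$ on $n\ge8$ vertices. In Lemma A.2, take the reference $\mathbb Y_0$ and the targets $\mathbb Y_{\pm h}$, with $h=\frac{\sqrt n}2M$.

We first check that the identity plan, which costs $3/4$, is optimal for both targets. Plans of mass at most $1/2$ cost at least $3/4$. By Lemma A.2(1), it remains to consider diagonal plans with weights $\phi_i/n$ and $\bar\phi\ge1/2$. Since $\phi_i\phi_j\ge\phi_i+\phi_j-1$, such a plan costs
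$$\frac{\phi^\top M\phi}{4n}+1-\bar\phi^{\,2}\ge\frac34(2\bar\phi-1)+1-\bar\phi^{\,2}=\frac34+(1-\bar\phi)\Big(\bar\phi-\frac12\Big)\ge\frac34.$$

By (3), the discrepancy between the two targets is
$$\min_{S\subset[n]}\ \frac{2e(S)}n+1-\frac{|S|^2}{n^2}.$$
Removing an endpoint of an edge inside $S$ saves at least $2/n$ and costs less than $2/n$. Hence the minimum is $1-\alpha(G)^2/n^2$, where $\alpha(G)$ is the independence number. Computing $\alpha(G)$ for cubic graphs is NP-hard [17].

After rescaling, the input consists of the embeddings $(\mu_n,\mp M,0)$ and the penalty $\lambda=2/n$. It therefore has polynomial size. ∎

## C Proof of Theorem 3.2

Part (2) follows from part (1) and Theorem 3.1(2). For part (1), we build one family for each term of $\Theta_{n,d}$ and use the family with the larger bound.

### C.1 From Bits to Clouds

Let $P,Q\subset[n]$ be disjoint. Let $v_j\in\mathbb R^{d-1}$ vanish for $j\notin Q$. Let $u_i^\omega\in\mathbb R^{d-1}$ vanish for $i\notin P$ and depend on a bit array $\omega\in\{0,1\}^I$, where $I$ is finite.

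Put $z_i=(s_i,v_i)\in\mathbb R^d$. For generic real numbers $s_i$, the gauge $g_0(i,j)=\|z_i-z_j\|^2$ satisfies the hypothesis of Lemma A.2, because each forbidden equality is a nontrivial polynomial equation in $s$. Define
$$y_i^\omega=\sqrt\Lambda\,z_i-\frac1{2\sqrt\Lambda}\,(0,u_i^\omega).$$
Then
$$\|y_i^\omega-y_j^\omega\|^2=\Lambda g_0(i,j)+\langle u_i^\omega,v_j\rangle+\langle u_j^\omega,v_i\rangle+O(1/\Lambda).$$
For large $\Lambda$, Lemma A.2 shows that these clouds form a flat family with $\frac34D\le PGW\le D$.

In both constructions below, each number $|\langle u_i^\omega-u_i^{\omega'},v_j\rangle|$ is either at least $2\sqrt n$ or at most $1/(2\sqrt n)$. Let $\tau(\omega,\omega')$ be the vertex cover number of the graph formed by the pairs of the first kind. It is positive for $\omega\neq\omega'$ in both constructions. For large $\Lambda$, Lemma A.1 gives $\tau/n\le D\le3\tau/n$. It therefore suffices to bound $\beta/\alpha$ from below when
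$$\alpha\,\tau(\omega,\omega')\le\|f(\omega)-f(\omega')\|^2\le\beta\,\tau(\omega,\omega').$$

Let $\omega$ be uniform, let $\xi\subset I$ be an independent random set, and obtain $\omega^\xi$ by resampling the bits in $\xi$. The Walsh expansion of $f$ gives
$$\mathcal V(\xi):=\mathbb E\|f(\omega)-f(\omega^\xi)\|^2=2\sum_{U\subset I}\|\hat f(U)\|^2\,\mathbb P(\xi\text{ meets }U).\tag{4}$$
Thus a linear inequality between the probabilities of meeting $U$, valid for every $U$, also holds for $\mathcal V$.

### C.2 The Term $\sqrt d$

Let $|P|=|Q|=m=\min(d-1,\lfloor n/2\rfloor)$ and $I=P\times Q$. Take $(v_j)_{j\in Q}$ orthonormal, and put $u_i^\omega=2\sqrt n\sum_{j\in Q}\omega_{ij}v_j$. The graph defining $\tau$ then consists of the entries where $\omega$ and $\omega'$ differ.

Let $\xi_{\rm row}$, $\xi_{\rm col}$ and $\xi_{\rm mat}$ be a uniformly random row, column and perfect matching of $I$. If $U$ meets $p$ rows and $p'$ columns, then
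$$\mathbb P(\xi_{\rm mat}\text{ meets }U)\le\min\Big(1,\frac{pp'}m\Big)\le\sqrt{\frac{pp'}m}\le\frac{\sqrt m}2\Big(\frac pm+\frac{p'}m\Big).$$
By (4),
$$\mathcal V(\xi_{\rm mat})\le\tfrac{\sqrt m}2\big(\mathcal V(\xi_{\rm row})+\mathcal V(\xi_{\rm col})\big).$$
Resampling a row or a column gives $\tau\le1$, while resampling a matching gives $\mathbb E\tau=m/2$. Hence $\beta/\alpha\ge\sqrt m/2\gtrsim\sqrt d$.

### C.3 The Term $\log n/\log\log n$

We work in the plane, so $u_i^\omega$ and $v_j$ are scalars. Let $L$ be the largest integer with $2(L+1)^{L-1}\le n$. Then $L\gtrsim\log n/\log\log n$.

Put $q_\ell=(L+1)^{L-\ell}$ and $m=q_1$. Choose $P$ with $|P|=m$, and choose sets $Q=Q_1\supset\dots\supset Q_L$ with $|Q_\ell|=q_\ell$. With $I=P\times[L]$ and $b=16n$, define
$$u_i^\omega=\sum_{\ell=1}^L\omega_{i\ell}\,b^{1/2-\ell}\quad(i\in P),\qquad v_j=b^{\max\{\ell\,:\,j\in Q_\ell\}}\quad(j\in Q).$$
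Suppose the $i$-th rows of $\omega$ and $\omega'$ first differ at digit $\ell$. Then $|u_i^\omega-u_i^{\omega'}|$ lies between $\frac12b^{1/2-\ell}$ and $2b^{1/2-\ell}$. The dichotomy required in C.1 follows, and the neighbors of $i$ are exactly the points of $Q_\ell$.

We use three kinds of sets:

- $\xi_{\rm row}$ is a uniformly random row. It gives $\tau\le1$.
- $\zeta_\ell=P\times\{\ell\}$. It gives $\tau\le q_\ell$, since $Q_\ell$ is a cover.
- $\xi_\ell$ is a uniformly random subset of $\zeta_\ell$ of size $q_\ell$. The graph is complete bipartite between the changed rows and $Q_\ell$, so $\mathbb E\tau=q_\ell/2$.

Let $U\ne\emptyset$ meet $p$ rows, and let $h$ be the largest digit index occurring in $U$. The set $\xi_\ell$ misses $U$ for $\ell>h$, and $\xi_h$ meets $U$ with probability at most $pq_h/m$. Therefore
$$\sum_{\ell=1}^L\frac{\mathbb P(\xi_\ell\text{ meets }U)}{q_\ell}\le\frac pm+\sum_{\ell<h}\frac1{q_\ell}\le\frac pm+\frac1{Lq_h}.$$
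Since $\zeta_h$ meets $U$, (4) yields
$$\sum_{\ell=1}^L\frac{\mathcal V(\xi_\ell)}{q_\ell}\le\mathcal V(\xi_{\rm row})+\frac1L\sum_{\ell=1}^L\frac{\mathcal V(\zeta_\ell)}{q_\ell}.$$
The left side is at least $\alpha L/2$, and the right side is at most $2\beta$. Hence $\beta/\alpha\ge L/4$. ∎

## D Proof of Theorem 3.3

### D.1 Part (1): The Hilbert Property and the Upper Bound

For fixed draws, the integrand of $\kappa_t$ is the product of two kernels. One is an equality kernel on the membership pattern of the draws, and the other is a Gaussian kernel on the sampled submatrix. So $\kappa_t$ is positive semidefinite with unit diagonal, and $H_r$ is a squared Hilbert distance.

Put $B=A^1\cap A^2$ and $\Delta=k^1-k^2$. Write $\mu'=\phi\mu_n$ in (2), where $\phi\in[0,1]^n$ vanishes outside $B$. Put $\rho=|a^1|+|a^2|-2\bar\phi$. Since $1/2\le|a^i|+\bar\phi\le2$, the penalty satisfies
$$\rho/4\le\tfrac12\big(|a^1|^2+|a^2|^2-2\bar\phi^{\,2}\big)\le\rho.\tag{5}$$

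Let $\phi$ be optimal. Independently reject each draw $i\in A^1\cup A^2$ with probability $1-\phi_i$. A given draw is rejected with probability $|A^1\cup A^2|/n-\bar\phi\le\rho$. If no draw is rejected, then $\Omega$ holds, and $\Delta(i_p,j_q)=0$ unless both indices lie in $B$. Using $1-e^{-z}\le z$ and (5), we obtain
$$1-\kappa_t\le2t\rho+\frac t{n^2}\sum_{i,j}\phi_i\phi_j\Delta_{ij}^2\le8t\,D(E^1,E^2).$$
The upper bound follows because $|\mathcal T|\le2+\log_2(n/r)$.

### D.2 Part (1): The Lower Bound

For a nonnegative matrix $c$ on $B\times B$, define
$$N(c)=\min_{S,T\subset B}\ \frac1{n^2}\sum_{S\times T}c_{ij}+\frac{|B\setminus S|+|B\setminus T|}n\ \le1.$$
Consider the bipartite network with capacities $c_{ij}/n^2$ in the middle, and $1/n$ on the edges at the source and the sink. The max-flow min-cut theorem gives
$$N(c)=\max\Big\{\frac1{n^2}\sum_{i,j}w_{ij}\ :\ 0\le w\le c,\ \text{all row and column sums of }w\text{ are at most }n\Big\}.\tag{6}$$
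Below, squares and minima of matrices are taken entrywise.

We use the following form of [13, Lemma 1]. *If $V\subset\mathbb R^T$ has dimension at most $r$ and $\varepsilon>0$, there are weights $\pi_j\in[0,1]$, at most $r/\varepsilon$ of them different from $1$, such that $\pi_jf_j^2\le\varepsilon\sum_l\pi_lf_l^2$ for all $f\in V$ and $j\in T$.*

**Lemma D.1.** *If $\Delta$ has rank at most $r$ on $B\times B$ and $\vartheta>0$, then $N(\Delta^2)\le N(\Delta^2\wedge\vartheta)+r/\vartheta$.*

*Proof.* Let $S,T$ attain $N(\Delta^2\wedge\vartheta)$. Apply the cited lemma to the row space $V$ of $\Delta|_{S\times T}$, with $\varepsilon=\vartheta/n$. Let $T'=\{j\in T:\pi_j=1\}$, so that $|T\setminus T'|/n\le r/\vartheta$.

For $f\in V$, put $\eta=\frac1n\sum_l\pi_lf_l^2$. Then $f_j^2\wedge\vartheta\ge\pi_jf_j^2/\max(1,\eta)$, and hence
$$\frac1n\sum_{j\in T}(f_j^2\wedge\vartheta)\ge\min(1,\eta)\ge\min\Big(1,\frac1n\sum_{j\in T'}f_j^2\Big).$$
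Let $S'$ be the set of $i\in S$ with $\frac1n\sum_{j\in T'}\Delta_{ij}^2\le1$. Summing over the rows gives
$$\frac1{n^2}\sum_{S\times T}(\Delta_{ij}^2\wedge\vartheta)\ge\frac1{n^2}\sum_{S'\times T'}\Delta_{ij}^2+\frac{|S\setminus S'|}n.$$
Using $S',T'$ in the definition of $N(\Delta^2)$ completes the proof. ∎

**Lemma D.2.** *Let $w$ be supported on $B\times B$, with $0\le w\le\Delta^2\wedge t$ and all row and column sums at most $n$. If $m=n^{-2}\sum_{i,j}w_{ij}>0$, then*
$$\frac{1-\kappa_t}t\ge\frac1{4/m+t}.$$

*Proof.* Put $Z=\frac1t\sum_{p,q}w(i_p,j_q)$, so that $\mathbb EZ=tm$. The expansion of $t^2\,\mathbb EZ^2$ has three kinds of terms:

- $t^2$ terms share both indices, and each is at most $tm$.
- At most $2t^3$ terms share exactly one index, and each is at most $m$.
- The remaining terms each equal $m^2$.

Thus $\mathbb EZ^2\le3tm+(tm)^2$. By the Cauchy–Schwarz inequality,
$$1-\kappa_t\ge\mathbb E(1-e^{-Z})\ge\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(1+Z)]}\ge\frac{tm}{4+tm}.\qquad∎$$

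Now put $N=N(\Delta^2)$ and $s=|A^1\triangle A^2|/n$. Taking $\phi=\mathbf 1_{S\cap T}$ for optimal $S,T$ and using (5), we get
$$D(E^1,E^2)\le s+2N.$$
We have $1-\kappa_t\ge\mathbb P(\Omega^c)\ge s$, and the least element of $\mathcal T$ is below $2\sqrt r$. Hence $s\le2\sqrt r\,H_r$.

Suppose $N>0$, and put $\vartheta=\min(n,2r/N)\in[r,n]$. There is a matrix $w$ that is admissible in (6) for $\Delta^2\wedge\vartheta$ and has value at least $N/2$. If $\vartheta=2r/N$, this follows from Lemma D.1. If $\vartheta=n$, it holds because every admissible matrix has entries at most $n$.

Let $t$ be the power of two in $[\vartheta/\sqrt r,\,2\vartheta/\sqrt r)$. Then $t\in\mathcal T$ and $t\le4\sqrt r/N$. Lemma D.2 applies to $w/\sqrt r$, with $4/m\le8\sqrt r/N$. It gives $H_r\ge N/(12\sqrt r)$.

Combining the bounds on $s$ and $N$, we conclude that $D(E^1,E^2)\le26\sqrt r\,H_r$. ∎

### D.3 Part (2)

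Let $m=\lfloor n/2\rfloor$ and $h=\lfloor r/2\rfloor$. Fix disjoint sets $P,Q\subset[n]$ of size $m$. Identify $\xi\in\mathbb Z^{P\times Q}$ with the symmetric matrix that has blocks $\sqrt n\,\xi$ and $\sqrt n\,\xi^\top$ and is zero elsewhere. This identification doubles the rank. We use two kinds of random matrices.

- For each power of two $q\le m/h$, let $\xi_q$ have $h$ diagonal all-ones blocks of size $q\times q$, with its rows and columns then permuted independently and uniformly. Its rank is $h$, and Lemma A.1 gives $\psi(\xi_q)\ge\alpha hq/n$.
- Let $\zeta_R$ be supported on one of the $2m$ rows and columns, chosen uniformly, with independent entries uniform in $\{-R,\dots,R\}$. Its rank is at most $1$, and $\psi(\zeta_R)\le3\beta/n$.

Let $\theta\in(\mathbb R/2\pi\mathbb Z)^{P\times Q}$ have $p$ nonzero rows and $p'$ nonzero columns, and put $z=\sqrt{hpp'}/m$. Each entry of $\xi_q$ is nonzero with probability $hq^2/m^2$. Summing two geometric series, we get
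$$\sum_q\frac{\mathbb E(1-\cos\langle\theta,\xi_q\rangle)}q\le\sum_q\frac{2\min(1,q^2z^2)}q\le8z\le8\sqrt h\,\frac{p+p'}{2m}.$$
On the other hand,
$$\lim_{R\to\infty}\mathbb E(1-\cos\langle\theta,\zeta_R\rangle)=\frac{p+p'}{2m}.$$

For $\varepsilon>0$, the function $e^{-\varepsilon\psi}$ is positive definite on $\mathbb Z^{P\times Q}$ [16]. By Bochner's theorem, there is a finite measure $\sigma_\varepsilon$ on the torus such that
$$\psi_\varepsilon(\xi):=\frac{1-e^{-\varepsilon\psi(\xi)}}\varepsilon=\int(1-\cos\langle\theta,\xi\rangle)\,d\sigma_\varepsilon(\theta).$$
Integrate the preceding estimate against $\sigma_\varepsilon$. Dominated convergence and $\psi_\varepsilon\le\psi$ give
$$\sum_q\frac{\mathbb E\,\psi_\varepsilon(\xi_q)}q\le8\sqrt h\cdot\frac{3\beta}n.$$
Letting $\varepsilon\to0$, we obtain
$$\frac\beta\alpha\ge\frac{\sqrt h}{24}\Big(1+\Big\lfloor\log_2\frac mh\Big\rfloor\Big)\gtrsim\sqrt r\,\Big(2+\log_2\frac nr\Big).\qquad∎$$
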